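# SKETCHING ANY ROBUST AGGREGATOR: THE PRICE OF A BLACK-BOX WRAPPER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Projected Dimensionality Reduction (PDR) runs a Byzantine-robust aggregator on $k$-dimensional sketches of $M$ uploads in $\mathbb R^p$ and applies the resulting weights to the original vectors. Its analysis treats the aggregator as a black box and needs $k$ of order $M/\epsilon^2$ to lose only a factor $1+\epsilon$. We determine how small $k$ can be for such a guarantee. With $B$ Byzantine clients and robustness coefficient $\kappa$, the answer for PDR is $\Theta((B+\sqrt{M/\kappa})/\epsilon^2)$, optimized over all oblivious sketches. For order-optimal rules, the dependence on $M$ can fall to $M^{2/3}$ and no further. At a fixed Byzantine fraction and fixed $B/k<1$, the loss converges to exactly $(1-\sqrt{B/k})^{-2}$. We then remove the dependence on $M$ and $B$ by letting the server refit the weights. The new wrapper accepts every rule, including coordinate-wise ones, uses $k=\mathcal O(1/\epsilon^2)$, and does $\mathcal O(Mp)$ work on the full vectors. A deterministic version uses $k=\mathcal O(1/\epsilon)$. Both preserve the rule's sketched error on each input, up to additive terms that we prove optimal.

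## 1 INTRODUCTION

In robust Federated Learning (FL), a server estimates the mean of the honest clients' gradients although some uploads are arbitrary. Many aggregation rules are expensive in high dimension. PDR (Anonymous, 2027; see also Zuo et al., 2026) therefore computes a rule's weights in a random sketch and reuses them in the original space. Because the weights depend on the sketch, its analysis requires an embedding of the whole span of the uploads. The sketch then has more coordinates than there are clients. This paper asks whether that is the true cost of wrapping an unknown rule.

Other uses of sketching in robust FL leave this question open. Xia et al. (2025) aggregate compressed messages and decompress the result. Zhang et al. (2025) accelerate distance computations inside a cryptographic protocol. Lee et al. (2025) sketch one particular spectral filter, and Shestakov et al. (2026) sketch comparisons with a trusted gradient. To our knowledge, PDR's $\mathcal O(M/\epsilon^2)$ is the best previous sketch size for a black-box $1+\epsilon$ guarantee, and no lower bound was known.

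There are two obstacles to a smaller sketch. Very long Byzantine uploads let a convex combination move freely in about $B$ dimensions. Less obviously, a few long *honest* uploads provide about $\sqrt{M/\kappa}$ such dimensions. We show that these are the only obstacles, and that both disappear when the server keeps the rule's output but chooses the weights itself. Decoding a sketch by convex optimization is standard in compressed sensing (Chandrasekaran et al., 2012). The closest antecedent of our decoder is the private query mechanism of Nikolov (2023), which projects a noisy sketch onto the image of a known convex body and lifts it back. Here the adversary controls the body's size, and the error must scale with an unknown honest variance.

We prove the following.

- **The sketch size of PDR.** We give matching upper and lower bounds over all oblivious sketches, and the exact limiting loss (Theorem 3.3).
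- **A wrapper whose sketch size is independent of the number of clients.** Refitted PDR (R-PDR) loses a factor $1+\mathcal O(k^{-1/2})$ with a random sketch and $1+\mathcal O(1/k)$ with a deterministic one. This holds for every robust rule and every $B<M/2$ (Theorem 3.5).
- **Optimality of refitting.** The input-by-input guarantees behind these factors cannot be improved, even by a decoder with unlimited access to the uploads (Theorem 3.7).

## 2 METHODOLOGY

We first define the loss of a black-box wrapper and then describe R-PDR. Vector norms are Euclidean. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. The letters $c,C$ denote positive absolute constants that may change between occurrences. A *Gaussian sketch* is a $k\times p$ matrix with independent $\mathcal N(0,1/k)$ entries.

### 2.1 PROBLEM SETUP

**Uploads:** The server receives $g_1,\dots,g_M\in\mathbb R^p$ before choosing its sketch. An unknown set $H$ of $h=M-B$ clients is honest, where $1\le B<M/2$ is known. Clients have equal data weights. Write

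$$\mu_H=\frac1h\sum_{i\in H}g_i,\qquad \tau_H=\frac1h\sum_{i\in H}\|g_i-\mu_H\|^2,\qquad \beta=\frac Bh,\qquad \kappa_0=\frac{B}{M-2B}.$$

For another tuple $y$, we write $\mu_H(y)$ and $\tau_H(y)$.

**Robust aggregator:** We use the criterion of Allouah et al. (2023).

**Definition 2.1 (Robust rule).** A rule $R:(\mathbb R^k)^M\to\mathbb R^k$ is *$\kappa$-robust* if

$$\|R(y)-\mu_H(y)\|^2\le\kappa\,\tau_H(y)\quad\text{for all }y\text{ and all }|H|=h.\tag{1}$$

It is a *weight rule* if it comes with a probability vector $\alpha(y)$ such that $R(y)=\sum_i\alpha_i(y)y_i$.

Taking expectations in (1) gives the $(b,c)$-criterion used for PDR, with $cb=\kappa/2$. Every $\kappa$-robust rule has $\kappa\ge\kappa_0$ (Allouah et al., 2023). Splitting the variance of $H'$ between $H\cap H'$ and $H'\setminus H$ gives

$$\|\mu_{H\cap H'}-\mu_{H'}\|^2\le\kappa_0\tau_{H'}\qquad(|H|=|H'|=h).\tag{2}$$

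In particular, averaging an $h$-subset of least variance is a $4\kappa_0$-robust weight rule.

**Definition 2.2 (Inflation of PDR).** For given $M,B,\kappa$, let

$$I(k)=\sup_p\ \inf_{\mathcal P}\ \sup_{\alpha}\ \sup_{g,H:\,\tau_H>0}\ \frac{\mathbb E_{P\sim\mathcal P}\big\|\sum_i\alpha_i(Pg_1,\dots,Pg_M)\,g_i-\mu_H\big\|^2}{\kappa\,\tau_H}.$$

Here $\mathcal P$ ranges over all distributions on $k\times p$ matrices, and $\alpha$ over all $\kappa$-robust weight rules.

Thus $I(k)$ is the smallest loss that PDR can promise for all rules and all model dimensions.

### 2.2 ALGORITHM

R-PDR needs to preserve lengths only on one ellipsoid, and only additively. For a matrix $Z$ with $p$ rows, set

$$\operatorname{dev}(P,Z)=\sup_{\|\xi\|\le1}\big|\,\|PZ\xi\|-\|Z\xi\|\,\big|.$$

A random $P$ has *level* $\Delta$ if $\mathbb E P^\top P=I$ and $\|\operatorname{dev}(P,Z)\|_{L^4}\le\Delta\|Z\|_F$ for every fixed $Z$. The next lemma collects consequences of known estimates.

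**Lemma 2.3 (Three sketches).** *A Gaussian sketch has level $C/\sqrt k$. CountSketch, with one random sign in a random row of each column, has level $(2/k)^{1/4}$. CountSketch with $k^2$ rows followed by a Gaussian sketch with $k$ rows has level $C/\sqrt k$.*

*Proof.* See Appendix A. □

**Candidate weights.** Let $g_{\rm med}$ be a coordinate-wise median of the uploads, and let $d_i=\|g_i-g_{\rm med}\|$. Define

$$\mathcal W=\Big\{\alpha:\ 0\le\alpha_i\le\tfrac1h,\ \sum_i\alpha_i=1\Big\},\qquad V(\alpha)=\sum_i\alpha_id_i^2.$$

The set $\mathcal W$ contains the uniform weights on every possible honest set. The penalty $V$ charges for using distant uploads.

**Algorithm 1: R-PDR**

Input: uploads, a rule $R$, a sketch $P$, and $\eta>0$.

1. Compute the $d_i$. Let $g^0$ be the average of the $h$ uploads with smallest $d_i$.
2. Compute $y_i=Pg_i$ and $z=R(y_1,\dots,y_M)$.
3. Solve
$$\hat\alpha\in\arg\min_{\alpha\in\mathcal W}\ \Big\|\sum_i\alpha_iy_i-z\Big\|^2+2\eta\beta V(\alpha).\tag{3}$$
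4. Set $x=\sum_i\hat\alpha_ig_i-g^0$ and $\theta=\min\{1,\|Px\|/\|x\|\}$, with $\theta=1$ if $x=0$.

Output: $\hat g=g^0+\theta x$, a convex combination of the uploads.

**Deterministic variant.** Let $r\ge0$ be smallest such that $\sum_i d_i^2/\max(d_i,r)^2\le2B$, reading $0/0$ as $0$. Let $Z$ have columns

$$Z_i=\frac{g_i-g_{\rm med}}{\sqrt{2B}\,\max(d_i,r)},\qquad\text{so that}\quad\|Z\|_F\le1.\tag{4}$$

For $k\le p$, Frequent Directions (Liberty, 2013) computes in time $\mathcal O(Mpk)$ a $k\times p$ matrix $Q$ with

$$0\preceq ZZ^\top-Q^\top Q\preceq(2/k)I.\tag{5}$$

Choose $P$ with $k$ orthonormal rows whose span contains the rows of $Q$. Run Algorithm 1 with $\eta=2/k$ and with $\theta$ fixed at $1$.

**Remark 2.4 (Scope).** R-PDR uses only the point $z$ returned by the rule. It therefore covers the coordinate-wise median and trimmed mean, which PDR excludes.

## 3 THEORETICAL RESULTS

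After the assumptions and the running time, we analyze reused weights, refitted weights, and training.

### 3.1 ASSUMPTIONS

The first assumption is used only in Theorem 3.3, and the second only in Corollary 3.8.

**Assumption 3.1 (Nonempty rule class).** We have $B\le M/3$ and $\kappa_0<\kappa\le M$, and a $\kappa$-robust weight rule exists on $\mathbb R^k$. Existence is automatic when $\kappa\ge4\kappa_0$.

**Assumption 3.2 (Training).** The objective $F=h^{-1}\sum_{i\in H}F_i$ is $L$-smooth and bounded below by $F^\star$. Given the past, honest stochastic gradients are independent and unbiased, with variance at most $\sigma^2$. Also $\|\nabla F_i-\nabla F\|\le\zeta$ for $i\in H$.

### 3.2 TIME COMPLEXITY ANALYSIS

Medians can be found by linear-time selection, and $Px$ can be formed from the $y_i$. With the third sketch of Lemma 2.3, Algorithm 1 therefore costs

$$\mathcal O\big(Mp+Mk^3+C_R(M,k)+C_{\rm QP}(M,k)\big).$$

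Here $C_R$ is the cost of the rule and $C_{\rm QP}$ is that of the convex quadratic program (3). Neither depends on $p$. The table compares the requirements for a loss of $1+\epsilon$.

| Wrapper | Sketch size | Work on full vectors | Rules | Guarantee |
|---|---|---|---|---|
| PDR, original analysis | $\tilde{\mathcal O}(M/\epsilon^2)$ | $\tilde{\mathcal O}(Mp/\epsilon)$ | weight rules | high probability |
| PDR, Theorem 3.3 | $\Theta((B+\sqrt{M/\kappa})/\epsilon^2)$ | $\mathcal O(Mpk)$ | weight rules | expectation |
| R-PDR, random | $\mathcal O(1/\epsilon^2)$ | $\mathcal O(Mp)$ | all | expectation |
| R-PDR, deterministic | $\mathcal O(1/\epsilon)$ | $\mathcal O(Mp/\epsilon)$ | all | always |

### 3.3 ERROR ANALYSIS

**Theorem 3.3 (Reused weights).** *Under Assumption 3.1, put $N=\sqrt{M/\kappa}$ and $D=B+N$.*

*(i) If $D\ge9$, then $I(k)\ge1+c\min\{1,\sqrt{D/k}\}$ for every $k$. If $k\ge CD$, then $I(k)\le1+C\sqrt{D/k}$.*

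*(ii) Along any sequence of parameters with $B/k\to\gamma\in(0,1)$ and $N/k\to0$,*

$$I(k)\longrightarrow\frac1{(1-\sqrt\gamma)^2}.$$

*(iii) If $k\le B-2$, then $I(k)=\infty$. If $k+1\le N/3$, then $I(k)\ge N^2/(3(k+1)^2)$.*

*Gaussian sketches attain the upper bounds.*

*Proof.* See Appendix B. □

**Remark 3.4.**

- **Fewer attackers can require a larger sketch.** For order-optimal rules, $\kappa\asymp B/M$ and $D\asymp B+M/\sqrt B$. The original size $M/\epsilon^2$ is thus necessary both for $B=\Theta(1)$ and for $B=\Theta(M)$. The minimum, $M^{2/3}/\epsilon^2$, occurs at $B\asymp M^{2/3}$.
- **Fixed Byzantine fraction.** Here $N=\mathcal O(\sqrt M)$, so (ii) applies. With $B=M/10$ and $k=M$, the limiting loss is about $2.14$.
- **Nature of the lower bound.** The hard rule is built for the proof and depends only on the matrix of pairwise distances. The theorem limits black-box guarantees, and particular rules may do better.

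**Theorem 3.5 (Refitted weights).** *Let $B<M/2$.*

*(i) Suppose $P$ has level $\Delta\le1$, and take $\eta=5\Delta$. There is a random variable $\Xi\ge0$, determined by the uploads and $P$, with $\mathbb E\Xi\le300\Delta$ and the following property. Simultaneously for every $z\in\mathbb R^k$ and every $|H|=h$,*

$$\|\hat g-\mu_H\|^2\le\|z-P\mu_H\|^2+\Xi\,\kappa_0\tau_H.\tag{6}$$

*(ii) The deterministic variant satisfies (6) with $\Xi=60/k$.*

*Consequently, every $\kappa$-robust rule gives $\mathbb E\|\hat g-\mu_H\|^2\le(1+300\Delta)\kappa\tau_H$ in case (i), and $\|\hat g-\mu_H\|^2\le(1+60/k)\kappa\tau_H$ in case (ii).*

*Proof.* See Appendix C. □

**Remark 3.6.**

- **Input-by-input transfer.** Coordinate-wise trimming already attains $\kappa=\mathcal O(\kappa_0)$ cheaply when $B\le M/3$ (Allouah et al., 2023). Inequality (6) says more. It preserves any rule's leading constant, and it carries over any better-than-worst-case accuracy that the rule achieves on the sketched input.
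- **Sparsity.** Plain CountSketch gives a loss of $1+\epsilon$ with $k=\mathcal O(\epsilon^{-4})$. One nonzero per column thus suffices for every $M$ and $\epsilon$.

For the converse, a *decoder* is any possibly randomized map from the full uploads, the sketch $P$, and the single answer $z=R(Pg_1,\dots,Pg_M)$ to a vector $\hat g$. Its *excess* is $\mathbb E\|\hat g-\mu_H\|^2-\mathbb E\|z-P\mu_H\|^2$.

**Theorem 3.7 (Optimality of (6)).** *Let $p\ge2k$, and fix any decoder.*

*(i) If $P$ is independent of the uploads and $\mathbb EP^\top P\preceq I$, then some uploads, honest set and rule have excess at least $c\kappa_0\tau_H/\sqrt k>0$.*

*(ii) If $P$ may depend on the uploads, $\|P\|\le1$, and $2k\le B\le M/3$, then some uploads, honest set and rule have excess at least $\kappa_0\tau_H/(16k)>0$.*

*Proof.* See Appendix D. □

The normalizations of $P$ only prevent a wrapper from enlarging $\|z-P\mu_H\|$ by rescaling.

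### 3.4 CONVERGENCE ANALYSIS

**Corollary 3.8.** *Under Assumption 3.2, wrap a $\kappa$-robust rule in R-PDR with loss $1+\epsilon$, drawing any random sketch afresh after each round's uploads. Set $A=(1+\epsilon)\kappa(\sigma^2+\zeta^2)$ and $w^{t+1}=w^t-\hat g^t/(4L\sqrt T)$. Then*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(w^t)\|^2\le\frac{16L(F(w^0)-F^\star)+A+\sigma^2/h}{\sqrt T}+2A.$$

*Proof.* See Appendix E. □

The expectation includes the sketches. There is no failure event, and $k$ is independent of $M$, $B$, $p$ and $T$.

## 4 CONCLUSION

A black-box wrapper that reuses the rule's weights must pay for $B+\sqrt{M/\kappa}$ dimensions. One that refits the weights needs a sketch size depending only on the accuracy. These results are theoretical: the constants are not optimized, and we report no experiments. Theorem 3.7 concerns the input-by-input guarantee. Whether an oblivious wrapper can preserve just the worst-case coefficient with $o(\epsilon^{-2})$ dimensions is not settled here.

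## A PROOF OF LEMMA 2.3

All three sketches satisfy $\mathbb EP^\top P=I$. Write $w(\mathcal T)=\mathbb E\sup_{v\in\mathcal T}\langle G,v\rangle$ for Gaussian width, where $G$ is a standard Gaussian vector.

**Gaussian sketch.** The matrix deviation inequality (Liaw et al., 2017) states that, with probability at least $1-2e^{-t^2}$,

$$\sup_{v\in\mathcal T}\big|\|Pv\|-\|v\|\big|\le\frac C{\sqrt k}\Big(w(\mathcal T)+t\sup_{v\in\mathcal T}\|v\|\Big).$$

For $\mathcal T=\{Z\xi:\|\xi\|\le1\}$, both the width and the radius are at most $\|Z\|_F$. Integrating the tail gives the claim.

**CountSketch.** A CountSketch $S$ with $k$ rows satisfies $\operatorname{Var}\langle Su,Sv\rangle\le2\|u\|^2\|v\|^2/k$ (see Woodruff, 2014). Since $|a-b|^2\le|a^2-b^2|$ for $a,b\ge0$,

$$\mathbb E\operatorname{dev}(S,Z)^4\le\mathbb E\|Z^\top(S^\top S-I)Z\|_F^2\le2\|Z\|_F^4/k.$$

**Composition.** We have $\operatorname{dev}(P'S,Z)\le\operatorname{dev}(S,Z)+\operatorname{dev}(P',SZ)$. The variance bound and Minkowski's inequality give $\mathbb E\|SZ\|_F^4\le3\|Z\|_F^4$. Apply the CountSketch estimate with $k^2$ rows, and the Gaussian estimate conditionally on $S$. □

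## B PROOF OF THEOREM 3.3

We use the following published results.

- **(F1)** For a Gaussian sketch and a set $\mathcal T$ of unit vectors, $\inf_{v\in\mathcal T}\|Pv\|\ge1-(w(\mathcal T)+1)/\sqrt k-t$ with probability at least $1-e^{-kt^2/2}$ (Gordon, 1988, with Gaussian concentration).
- **(F2)** If vectors in a Hilbert space satisfy $\|v_i\|\le i^{-1/2}$, their absolutely convex hull can be covered by $e^{C/t}$ balls of radius $t$, for every $t>0$ (Ball & Pajor, 1990).
- **(F3)** For $2\le n\le k$, the least singular value $s$ of a $k\times n$ Gaussian sketch satisfies $\Pr\big(s^{-1}\ge t\,ek/(k-n+1)\big)\le t^{-(k-n+1)}$ for $t\ge1$ (Chen & Dongarra, 2005).
- **(F4)** If $k\to\infty$ and $n/k\to\gamma\in(0,1)$, then $s\to1-\sqrt\gamma$ in probability (Silverstein, 1985).
- **(F5)** The Gaussian noise operator $\mathsf U$ with correlation $1/\sqrt3$ satisfies $\|\mathsf Uf\|_{L^4}\le\|f\|_{L^2}$, and it multiplies mean-zero quadratic forms by $1/3$ (Nelson's hypercontractivity theorem; see Janson, 1997).

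### B.1 Upper bound

Let $P$ be Gaussian, and put $x_i=(g_i-\mu_H)/\sqrt{\tau_H}$. The normalized error $x=\sum_i\alpha_ix_i$ satisfies

$$\|Px\|^2\le\kappa\tilde\tau,\qquad\tilde\tau=\frac1h\sum_{i\in H}\|Px_i\|^2.$$

The variable $\tilde\tau$ is a convex combination of $\chi_k^2/k$ variables. Hence $\|\tilde\tau-1\|_{L^2}\le\sqrt{2/k}$ and $\|\tilde\tau\|_{L^4}\le C$.

**Width of the possible error directions.** Let $E=\operatorname{span}\{x_i:i\notin H\}$. Let $\mathcal K$ be the orthogonal projection of $\operatorname{conv}\{x_i/\sqrt\kappa:i\in H\}$ onto $E^\perp$, and let $\mathcal T$ be the set of unit vectors in $E+\mathcal K$. The set $\mathcal K$ is convex and contains $0$. Therefore $\|x\|^2\ge\kappa$ implies $x/\|x\|\in\mathcal T$, and

$$\frac{\|x\|^2}\kappa\le\max\Big\{1,\frac{\tilde\tau}{s_*^2}\Big\},\qquad s_*=\inf_{v\in\mathcal T}\|Pv\|.\tag{7}$$

Since $\sum_{i\in H}\|x_i\|^2\le M$, the $i$-th longest generator of $\mathcal K$ has norm at most $N/\sqrt i$. By (F2), the logarithm of the covering number of $\mathcal K$ at radius $t$ is at most $CN/t$. Both orthogonal components of a vector in $\mathcal T$ have norm at most $1$, so Dudley's entropy bound gives

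$$w(\mathcal T)\le\sqrt B+C\int_0^2\sqrt{N/t}\,dt\le\sqrt B+C\sqrt N.$$

As $N\ge1$, we can fix an absolute $C_1\ge4$ with $w(\mathcal T)+1\le\sqrt B+C_1\sqrt N$. Assume that

$$u:=1-\frac{\sqrt B+C_1\sqrt N}{\sqrt k}>0.$$

By (F1), $\Pr(s_*<u-t)\le e^{-kt^2/2}$, and so $\mathbb E(u-s_*)_+^2\le2/k$.

**The event $s_*\ge u/2$.** On this event the right side of (7) is at most

$$(1+|\tilde\tau-1|)\big(u^{-2}+16u^{-3}(u-s_*)_+\big).$$

By Cauchy–Schwarz, this has expectation at most $u^{-2}+Cu^{-3}/\sqrt k$.

**The complementary event.** Its probability is at most $e^{-ku^2/8}$. Write $x=v+v'$, where $v\in E$ and $v'=\sum_{i\in H}\alpha_ix_i$. Then $\|v'\|^2\le M$ and $\|Pv'\|^2\le M\tilde\tau$. Since $\kappa\le M$, it follows that $\|Pv\|\le2\sqrt{M\tilde\tau}$.

Enlarge $E$ to dimension $n=\max(B,2)$, adding zero coordinates if necessary, and let $s$ be the least singular value of $P$ on that subspace. Then

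$$\|x\|^2/\kappa\le N^2\big(1+2\sqrt{\tilde\tau}/s\big)^2.$$

The condition $u>0$ gives $N\le k$ and $k-n+1\ge k-B\ge\max(16,uk)$. Thus (F3) yields $\|1/s\|_{L^8}\le C/u$. By Hölder's inequality, this event contributes at most $Ck^2u^{-2}e^{-ku^2/16}\le Cu^{-7}/\sqrt k$.

Adding the two contributions,

$$I(k)\le u^{-2}+Cu^{-7}/\sqrt k.\tag{8}$$

This proves the upper bounds in (i) and (ii).

### B.2 A hard rule and input

For an $n\times n$ matrix $W\succeq0$, let $\psi(W)=\operatorname{tr}W/(n\lambda_{\min}(W))\in[1,\infty]$, with value $\infty$ when $W$ is singular. Let $\Gamma$ be a $k\times n$ standard Gaussian matrix, and define

$$\Phi(n,K)=\inf_S\mathbb E\min\{K,\psi(\Gamma^\top S\Gamma)\},$$

where $S$ ranges over nonnegative diagonal $k\times k$ matrices of trace one.

**Lemma B.1.** *If $2\le n\le h/2$, then $I(k)\ge\Phi(n,K)$ with $K=h/(2\kappa n^2)$. If also $n\le B-1$, then $I(k)\ge\Phi(n,\infty)$.*

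*Proof.* Define reference points $x_i\in\mathbb R^n$ as follows.

- The honest points are $\pm\sqrt{h/(2n)}\,e_j$ for $j\le n$, together with $h-2n$ zeros. They have mean $0$ and covariance $I/n$. Their convex hull contains the centered ball of squared radius $h/(2n^2)$.
- The Byzantine points are $\Lambda v_1,\dots,\Lambda v_B$, where the $v_i$ are nonzero and $\Lambda$ is large. If $n\le B-1$, choose the $v_i$ with $0$ in the interior of their convex hull, and set $K=\infty$.

Call a probability vector $\alpha$ *admissible for $y$* if $\sum_i\alpha_iy_i$ satisfies (1) for every $h$-subset. The admissible set is compact, is nonempty by Assumption 3.1, and depends only on the pairwise distances of $y$. The hard rule returns the lexicographically first admissible maximizer of $\|\sum_i\alpha_ix_i\|$. It is $\kappa$-robust by construction.

As in lower bounds for subspace embeddings (Nelson & Nguyên, 2014), we place the points in a uniformly random subspace. Let $g_i=Ux_i$, where $U$ is a uniformly random $p\times n$ matrix with orthonormal columns. Then $\mu_H=0$ and $\tau_H=1$.

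Fix $P\ne0$. Almost surely $PUv_i\ne0$ for every $i$. Let $W=U^\top P^\top PU$, and let $v$ be a unit eigenvector for its least eigenvalue. For a finite $t\le\min\{K,\psi(W)\}$, put $x=\sqrt{\kappa t}\,v$. For large $\Lambda$, the point $x$ is a convex combination of the $x_i$. We check that its weights are admissible for $y_i=PUx_i$.

For the true honest set,

$$\|PUx\|^2=\kappa t\lambda_{\min}(W)\le\kappa\operatorname{tr}W/n=\kappa\tau_H(y).$$

Any other $h$-subset $H'$ contains both honest and Byzantine points, so $\tau_{H'}(y)\to\infty$ as $\Lambda\to\infty$. By (2),

$$\|PUx-\mu_{H'}(y)\|\le\|PUx-\mu_{H\cap H'}(y)\|+\sqrt{\kappa_0\tau_{H'}(y)}.$$

The first term does not depend on $\Lambda$, and $\kappa>\kappa_0$. Hence (1) holds for $H'$ once $\Lambda$ is large.

The squared error divided by $\kappa$ therefore has lower limit at least $\min\{K,\psi(W)\}$ as $\Lambda\to\infty$. This also holds for $P=0$, when all weights are admissible. By Fatou's lemma and averaging over $U$, every sketch distribution has inflation at least $\mathbb E\min\{K,\psi(W)\}$.

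Given $P\ne0$, rotation invariance shows that $W$ is distributed as a positive multiple of $\Gamma_p^\top S\Gamma_p$. Here $S$ lists the normalized squared singular values of $P$, and $\Gamma_p$ is $\sqrt p$ times the first $k$ rows of $U$. As $p\to\infty$, $\Gamma_p$ converges in distribution to $\Gamma$. The matrices $S$ form a compact set, and $\psi$ is scale invariant and continuous into $[1,\infty]$ away from $0$. Passing to a convergent subsequence of near-minimizing $S$ and applying the portmanteau theorem proves the lemma. □

### B.3 Estimating $\Phi$

If $n>k$, then $\Gamma^\top S\Gamma$ is singular and $\Phi(n,K)=K$. Taking $n=k+1$ and using $h\ge2M/3$ proves (iii). The condition $n\le h/2$ holds in both cases because $B\le M/3$ and $N\le M$.

Now suppose $2\le n\le k$. Put $W=\Gamma^\top S\Gamma$, $X=\operatorname{tr}W/n$, and $\ell=\mathbb E\lambda_{\min}(\Gamma^\top\Gamma/k)$. The function $S\mapsto\mathbb E\lambda_{\min}(W)$ is concave and invariant under permutations of the diagonal. It is therefore largest at $S=I/k$. Together with a direct variance calculation, this gives

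$$\mathbb E\lambda_{\min}(W)\le\ell,\qquad\mathbb EX=1,\qquad\mathbb EX^2\le1+2/n.\tag{9}$$

**The exact limit.** By Cauchy–Schwarz and then Hölder,

$$\mathbb E\psi(W)\cdot\mathbb E\lambda_{\min}(W)\ge(\mathbb E\sqrt X)^2\ge\frac{(\mathbb EX)^3}{\mathbb EX^2},$$

unless $\mathbb E\psi(W)$ is already infinite. Thus $\Phi(n,\infty)\ge1/((1+2/n)\ell)$.

Take $n=B-1$. By (F4), $\ell\to(1-\sqrt\gamma)^2$. The expectations converge because $\lambda_{\min}(\Gamma^\top\Gamma/k)$ is bounded by a diagonal entry, whose second moment is at most $3$. With (8), this proves (ii).

**The finite-sample bound.** We first bound $\ell$. Write $\Gamma/\sqrt k=[q\ \ G']$, where $q$ is the first column. Then $q'=G'^\top q/\|q\|$ is $\mathcal N(0,I_{n-1}/k)$ and independent of $q$. Use the test vector $(1,-q'/(2\|q'\|))$, whose squared norm is $5/4$. Its image has component $\|q\|-\|q'\|/2$ along $q$. The orthogonal component has expected squared norm $(k-1)/(4k)$.

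Put $a=\sqrt{(n-1)/k}\le1$. Since $\mathbb E\chi_d\ge\sqrt{2d/\pi}$,

$$\tfrac54\ell\le\tfrac54-\tfrac2\pi a+\tfrac14a^2,\qquad\text{so}\qquad\ell\le1-0.3a.$$

Let $Y=X-\lambda_{\min}(W)=\lambda_{\max}(XI-W)\ge0$. By (9), $0.3a\le\mathbb EY\le1$. The entries of $XI-W$ are mean-zero quadratic forms, and $\lambda_{\max}$ is convex and positively homogeneous. Jensen's inequality thus gives $\mathsf UY\ge Y/3$, and (F5) gives $\|Y\|_{L^4}\le3\|Y\|_{L^2}$. Interpolation then yields $\|Y\|_{L^2}\le9\,\mathbb EY$.

By the Paley–Zygmund inequality, $Y\ge\mathbb EY/2$ with probability at least $1/324$. By Markov's inequality, $X>648$ with probability at most $1/648$. Since $\psi(W)\ge1+Y/X$ always,

$$\Phi(n,K)\ge1+c\sqrt{n/k}\qquad\text{for }K\ge2.\tag{10}$$

Finally, choose $n=\max\{B-1,\lfloor N/3\rfloor\}$. If $D\ge9$, then $2\le n\le h/2$ and $n\ge D/6$, and Lemma B.1 applies with $K\ge3$. Use (10) if $n\le k$, and $\Phi=K$ otherwise. This proves the lower bound in (i). □

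## C PROOF OF THEOREM 3.5

Fix $H$ and $z$. Let $\alpha^*$ be uniform on $H$, and put $V^*=V(\alpha^*)$. We use $r$ and $Z$ from (4) for both variants. They depend on neither $H$ nor $z$, and they are fixed before any random sketch is drawn.

**Step 1: the honest penalty.** In each coordinate, at least $M/2-B$ honest values lie weakly on each side of the median. Summing over coordinates gives $(M/2-B)\|g_{\rm med}-\mu_H\|^2\le h\tau_H$. Hence

$$\beta V^*=\beta\big(\tau_H+\|g_{\rm med}-\mu_H\|^2\big)\le3\kappa_0\tau_H.\tag{11}$$

If $r>0$, the inequality defining $r$ is an equality. The Byzantine terms contribute at most $B$, so $B\le\sum_{i\in H}d_i^2/r^2$. Thus $\beta r^2\le V^*$, which also holds when $r=0$.

**Step 2: differences lie in an ellipsoid.** For $\alpha,\alpha'\in\mathcal W$, put $\nu=\alpha-\alpha'$. Then $\sum_i\nu_i=0$ and $|\nu_i|\le\min\{1/h,\alpha_i+\alpha'_i\}$. Also $\|\nu\|_1\le2\beta$, because the nonnegative numbers $1/h-\alpha_i$ sum to $\beta$, and likewise for $\alpha'$.

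It follows that $\sum_i\nu_ig_i=Z\xi$ with $\xi_i=\sqrt{2B}\,\nu_i\max(d_i,r)$, and

$$\|\xi\|^2\le2\beta\sum_i|\nu_i|(d_i^2+r^2)\le2\beta\big(V(\alpha)+V(\alpha')+2V^*\big).\tag{12}$$

Define

$$m=\mu_H-g^0,\qquad \rho_0^2=8\beta V^*,\qquad \rho^2=2\beta V(\hat\alpha)+\rho_0^2.$$

The weights of $g^0$ minimize $V$ on $\mathcal W$. So (12) represents $m$ as $Z\xi$ with $\|\xi\|\le\rho_0$, and represents each of $x$ and $x-m$ as $Z\xi$ with $\|\xi\|\le\rho$. In particular $\|m\|\le\rho_0\le\rho$. By (11), $\rho_0^2\le24\kappa_0\tau_H$.

**Step 3: optimality of the fit.** Let $f$ be the objective in (3). It is quadratic, and $\langle\nabla f(\hat\alpha),\alpha^*-\hat\alpha\rangle\ge0$. Therefore

$$f(\alpha^*)\ge f(\hat\alpha)+\|P(x-m)\|^2.$$

Drop the nonnegative residual in $f(\hat\alpha)$ and add $\eta\rho_0^2$ to both sides. This gives

$$\|P(x-m)\|^2+\eta\rho^2\le\|z-P\mu_H\|^2+\tfrac54\eta\rho_0^2.\tag{13}$$

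**Step 4: the random sketch.** Put $\delta=\operatorname{dev}(P,Z)$ and $\delta'=\|Z^\top(P^\top P-I)Z\|$. Since $\|Z\|\le1$, we have $\delta'\le\delta(2+\delta)$. The definition of $\theta$ ensures

$$\theta\|x\|\le\|Px\|,\qquad(1-\theta)\|x\|=(\|x\|-\|Px\|)_+\le\delta\rho.$$

As $\hat g-\mu_H=\theta x-m$,

$$\begin{aligned}
\|\hat g-\mu_H\|^2&\le\|Px\|^2-2\langle x,m\rangle+\|m\|^2+2\delta\rho\rho_0\\
&\le\|P(x-m)\|^2+2\delta'\rho\rho_0+\delta'\rho_0^2+2\delta\rho\rho_0\\
&\le\|P(x-m)\|^2+(8\delta+3\delta^2)\rho\rho_0\\
&\le\|P(x-m)\|^2+\eta\rho^2+\frac{(8\delta+3\delta^2)^2}{4\eta}\rho_0^2.
\end{aligned}$$

The factor $\theta$ has made the distortion linear in the uncontrolled radius $\rho$, so the penalty absorbs it for every realization of $P$. Combining with (13) proves (6) with

$$\Xi=30\eta+6(8\delta+3\delta^2)^2/\eta.$$

Since $\|\delta\|_{L^4}\le\Delta\le1$, we have $\|8\delta+3\delta^2\|_{L^2}\le11\Delta$. For $\eta=5\Delta$, this gives $\mathbb E\Xi\le150\Delta+146\Delta\le300\Delta$.

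**Step 5: the deterministic sketch.** By (5), every unit vector $v$ orthogonal to the rows of $P$ satisfies $\|Z^\top v\|^2\le2/k$. Hence $\|(I-P^\top P)Z\|^2\le2/k=\eta$. Pythagoras and (13) give

$$\|x-m\|^2\le\|P(x-m)\|^2+\eta\rho^2\le\|z-P\mu_H\|^2+\frac{60}k\kappa_0\tau_H.$$

**Step 6: robust rules.** If $R$ is $\kappa$-robust, then $\|z-P\mu_H\|^2\le\kappa\tau_H(y)$. In case (i), $\mathbb E\tau_H(y)=\tau_H$. In case (ii), $\tau_H(y)\le\tau_H$. The final claims follow from $\kappa_0\le\kappa$. □

## D PROOF OF THEOREM 3.7

**(i)** For a unit vector $v$, take $B$ uploads equal to $v$, including $g_1$, another $B$ equal to $-v$, and the rest zero. Let $H_\pm$ omit the copies of $\mp v$. Then $\mu_{H_\pm}=\pm\beta v$ and $\kappa_0\tau_{H_\pm}=\beta^2$.

Let $R_\pm(y)=0$ if $\|y_1\|<1$, and $R_\pm(y)=\pm\beta y_1$ otherwise. Compare the scenarios $(H_+,R_+)$ and $(H_-,R_-)$.

- If $\|Pv\|\ge1$, the rule has zero sketched error in both.
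- If $\|Pv\|<1$, the decoder receives identical information in both. Its average squared error is at least $\beta^2$, while the rule's is $\beta^2\|Pv\|^2$.

The average excess is thus at least $\beta^2\,\mathbb E(1-\|Pv\|^2)_+$.

Now draw $v$ uniformly from the sphere. Let $X$ be $p/k$ times the squared length of its projection onto a $k$-dimensional subspace containing the rows of $P$. Then $\|Pv\|^2=XY$, where $X$ and $Y$ are independent, $\mathbb EX=1$ and $\mathbb EY\le1$. Jensen's inequality in $Y$ gives

$$\mathbb E(1-XY)_+\ge\mathbb E(1-X)_+=\tfrac12\mathbb E|X-1|.$$

The variable $X$ is a rescaled beta variable with variance $2(p-k)/(k(p+2))\ge1/(2k)$. Multiplying it by an independent $\chi_p^2/p$ produces a $\chi_k^2/k$ variable. By conditional Jensen,

$$\mathbb E(X-1)^4\le\mathbb E(\chi_k^2/k-1)^4\le60/k^2.$$

Hölder's inequality now yields $\mathbb E|X-1|\ge c/\sqrt k$. Some fixed $v$ and one of the two scenarios therefore have the claimed excess.

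**(ii)** Let $n=2k$ and $q=\lfloor B/n\rfloor\ge B/(2n)$. Take $q$ copies of each of $\pm e_1,\dots,\pm e_n$, and let the remaining uploads be zero. For $s\in\{\pm1\}^n$, let $H_s$ omit all copies of the vectors $-s_je_j$, together with $B-qn$ zeros. Then $\mu_{H_s}=(q/h)s$. All these sets have the same variance $\tau$, with $0<\tau\le qn/h$.

Use the rule $R\equiv0$. Neither $P$ nor $\hat g$ depends on $s$. Averaging over uniform $s$ and using $\|P\|_F^2\le k$, the excess is at least

$$\frac{q^2}{h^2}(n-k)\ge\frac q{2h}\tau\ge\frac{\beta\tau}{8k}\ge\frac{\kappa_0\tau}{16k}.$$

The last step uses $B\le M/3$. □

## E PROOF OF COROLLARY 3.8

Given the past, $\mathbb E\tau_H\le h^{-1}\sum_{i\in H}\mathbb E\|g_i^t-\nabla F(w^t)\|^2\le\sigma^2+\zeta^2$. Applying Theorem 3.5 conditionally on the uploads gives $\mathbb E\|\hat g^t-\mu_H\|^2\le A$. Also $\mu_H$ is unbiased for $\nabla F(w^t)$, with variance at most $\sigma^2/h$.

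The rest is the descent argument of Anonymous (2027). For step size $\lambda=1/(4L\sqrt T)$, smoothness and Young's inequality give, conditionally on the past,

$$\mathbb EF(w^{t+1})\le F(w^t)-\frac\lambda2\|\nabla F(w^t)\|^2+\frac\lambda2A+L\lambda^2\Big(\|\nabla F(w^t)\|^2+\frac{\sigma^2}h+A\Big).$$

Use $L\lambda\le1/4$, take total expectations, sum over $t$, and divide by $\lambda T/4$. □
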